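\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Imax}{\overline{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Be}{Beta}

\title{Decoupling of Order Statistics Under $k$-Wise Independence:\\
Sharp Thresholds for the Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics of a sample with a common continuous marginal distribution. For independent samples, Dytso, Cardone and Rush found the large $n$ behavior of the mutual information $I(X_{(r)};X_{(m)})$ in five regimes. This paper determines, in each regime, how far independence can be relaxed to $k$-wise independence.
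The first part treats quantiles, where $r/n\to\alpha$ and $m/n\to\beta$ with $0<\alpha<\beta\le1$. Let $p=\max\{\alpha,\beta-\alpha,1-\beta\}$, and let $\kappa^*$ equal $(1-p)(1+2p)$ if $p>1/2$ and $1$ otherwise. If $\lim k/n>\kappa^*$, every $k$-wise independent sample has the mutual information of an independent one, up to an exponentially small error. If $\lim k/n<\kappa^*$, a sample is constructed whose mutual information is larger by at least a constant. For the median and the maximum, the worst-case mutual information under $(n-1)$-wise independence is $\Theta(1/\sqrt n)$, against $\Theta(1/n)$ under full independence.
The second part treats ranks at a fixed distance from the ends of the sample. The $1/n^2$ decoupling rate of the minimum and the maximum has a sharp threshold at $k=\log n/\log\frac{1+\sqrt{17}}{4}\approx4.04\log n$. The limits for two ranks at the same end hold for all $k$-wise independent samples if and only if $k\to\infty$.
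\end{abstract}

\section{Introduction}
Let $X_1,\dots,X_n$ be random variables with a common continuous cumulative distribution function (cdf), and sort them as $X_{(1)}\le\dots\le X_{(n)}$. For independent and identically distributed (i.i.d.) samples, Dytso, Cardone and Rush~\cite{DCR} expressed $I(X_{(r)};X_{(m)})$ as a function of $(n,r,m)$ alone, and obtained its asymptotics in the five cases of Table~\ref{tab:summary}. These results ask very little of the marginal distribution, so it is natural to ask how far their other hypothesis, independence, can be weakened. A sample is \emph{$k$-wise independent} if any $k$ of its members are mutually independent. This is the guarantee offered by standard families of hash functions. In each of the five cases, we look for the least $k$ at which the asymptotics of~\cite{DCR} hold for every $k$-wise independent sample.

The answers appear in the last column of Table~\ref{tab:summary}, and the paper is organized as follows.
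Section~\ref{sec:bounds} gives a general upper bound and a general construction.
Section~\ref{sec:quantiles} shows that, for quantiles, $k$ must be a constant fraction of $n$, and identifies that fraction. For example, the threshold for the third quartile to decouple from the maximum is $k=5n/8$. Above this fraction the mutual information is always asymptotic to $\frac{3}{2n}$, and below it the mutual information need not tend to zero. For the median and the maximum, the rate in~\cite{DCR} already fails at $k=n-1$.
Section~\ref{sec:extremes} shows that, for extreme ranks, a logarithmic $k$ suffices, and finds the best leading constant for the rate $1/n^2$.

\begin{table}[ht]
\centering
\caption{The five cases of \cite[Thm.~3]{DCR} and the independence that they require.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcc}
\hline
 & i.i.d.\ mutual information & Requirement on $k$\\
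\hline
Case 1: $r$ fixed, $m=n$ & $\sim r/(2n^2)$ & threshold $\log n/\log\frac{1+\sqrt{17}}{4}$\\
Case 2: $r$ and $m$ fixed & positive limit & $k\to\infty$\\
Case 3: $n-r$ fixed, $m=n$ & positive limit & $k\to\infty$\\
Case 4: $r=\lfloor\alpha n\rfloor$, $m=\lceil\beta n\rceil$ & $\to\frac12\log\frac{\beta(1-\alpha)}{\beta-\alpha}$ & threshold $\kappa^*n$, see~\eqref{eq:kappa}\\
Case 5: $r=\lfloor\alpha n\rfloor$, $m=n$ & $\sim\frac{\alpha}{2(1-\alpha)n}$ & threshold $\kappa^*n$; exactly $k=n$ if $\alpha=\frac12$\\
\hline
\end{tabular}
\end{table}

\smallskip
\noindent{\bf Related Work.}
The mutual information between consecutive order statistics of an i.i.d.\ sample was computed in~\cite{ESZ}, and general pairs were treated in~\cite{DCR}. Under limited independence, order statistics arise mainly in min-wise hashing. There, $\Theta(\log(1/\epsilon))$-wise independence is sufficient~\cite{Indyk} and necessary~\cite{PT} for the index of the minimum to be uniform up to a relative error $\epsilon$. The authors of~\cite{CHLW} give tight bounds for the analogous question about the indices of several smallest values.

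The closest work in technique is that of Benjamini, Gurel-Gurevich and Peled~\cite{BGP}, who bounded the probability that $k$-wise independent bits all equal one; see also~\cite{PYY,BEKK}. Their bound is the main input to the first part of our Theorem~\ref{thm:quantiles}. They also showed that $k\to\infty$ is enough to make the majority of unbiased bits nearly unbiased, and that a parity constraint biases it by order $1/\sqrt n$~\cite[Thm.~10]{BGP}. Our example for the median builds on this parity constraint.

We are not aware of earlier results on the mutual information of order statistics under limited independence. The main new ingredients are constructions that meet the upper bounds in the leading constant, and the two-sided estimate in Lemma~\ref{lem:void}.

\smallskip
\noindent{\bf Notation.}
All logarithms are natural, $\ii=\sqrt{-1}$, and $D_{\rm KL}$ is the Kullback-Leibler (KL) divergence. Throughout, $2\le k\le n$ and $1\le r<m\le n$. The symbols $c$ and $C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on parameters that are held fixed. The order statistics of $n$ i.i.d.\ uniform variables on $[0,1]$ are $U_{(1)},\dots,U_{(n)}$, and $I_n(r,m)=I(U_{(r)};U_{(m)})$.

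Let $\cP_{n,k}$ be the set of laws on $[0,1]^n$ all of whose $k$-dimensional marginals are uniform. For a sample with law $P\in\cP_{n,k}$, ties have probability zero, and we write $I_P(r,m)=I(X_{(r)};X_{(m)})$. We study
\begin{equation}
\Imax_{n,k}(r,m)=\sup_{P\in\cP_{n,k}}I_P(r,m),\qquad
\Delta_{n,k}(r,m)=\sup_{P\in\cP_{n,k}}|I_P(r,m)-I_n(r,m)|.
\end{equation}
Both quantities are nonincreasing in $k$. We drop the argument $(r,m)$ when it is clear. Two order statistics with values $u<v$ and ranks $r<m$ cut $[0,1]$ into three \emph{cells}, whose lengths and occupation numbers are
\begin{equation}
\pi(u,v)=(u,\,v-u,\,1-v),\qquad \bn_{r,m}=(r-1,\,m-r-1,\,n-m).
\end{equation}

\section{Distribution-Free Bounds on the Mutual Information}
\label{sec:bounds}
Restricting attention to uniform marginals loses nothing. If a $k$-wise independent sample has a continuous marginal cdf $F_X$, then $(F_X(X_i))_{i\le n}$ has its law in $\cP_{n,k}$. The map $F_X$ is nondecreasing and almost surely invertible, so it preserves the mutual information between order statistics.

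\subsection{An Upper Bound}
Let $q$ be the joint density of $(U_{(r)},U_{(m)})$, with marginals $q_r$ and $q_m$. Define
\begin{equation}
\ell(u,v)=\log\frac{q(u,v)}{q_r(u)q_m(v)},\qquad V_t=\E\big[e^{t\ell(U_{(r)},U_{(m)})}\big]-1 .
\end{equation}
For $P\in\cP_{n,k}$, let $D_P=D_{\rm KL}(P_{X_{(r)},X_{(m)}}\|P_{U_{(r)},U_{(m)}})$. The following lemma, proved in Appendix~\ref{app:stability}, reduces our upper bounds to estimates of $D_P$.

\begin{lem}\label{lem:stability}
If $0<t\le1$ and $V_t<\infty$, then
\begin{equation}\label{eq:stability}
|I_P-I_n|\le\frac{3D_P+2\sqrt{D_PV_t}}{t}.
\end{equation}
Moreover, $V_1\le\frac{r(n+1-m)}{m(m-r-1)}$ when $m-r\ge2$, and $V_{1/4}=O(1)$ when $r$ and $m$ are fixed.
\end{lem}

To estimate $D_P$, let $N$ be the largest entry of $\bn_{r,m}$. Put $j=n-N$ and $K=k-j$, and suppose that $K\ge2$. Delete the $N$ order statistics inside the fullest cell, and let $Z$ be the vector of the remaining $j$, which include $X_{(r)}$ and $X_{(m)}$. Write $1-x$ for the length of that cell, so that $x$ is a function of $Z$. For an i.i.d.\ sample, $x$ has the density
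\begin{equation}\label{eq:w}
w(x)=\frac{n!}{(j-1)!\,N!}\,x^{j-1}(1-x)^N .
\end{equation}
We may assume that $P$ is exchangeable, because a uniformly random permutation of the sample changes neither its order statistics nor its membership in $\cP_{n,k}$. Condition on $(X_1,\dots,X_j)=z$, and let $S$ count the other $N$ variables that fall outside the cell. For almost every $z$, the count $S$ is a sum of $N$ Bernoulli$(x)$ variables that are $K$-wise independent. The density of $Z$ at an increasing vector $z$ is $\frac{n!}{N!}P(S=0\mid z)$. By data processing,
\begin{equation}\label{eq:L}
D_P\le\E[L\log L],\qquad L(z)=\frac{P(S=0\mid z)}{(1-x)^N},
\end{equation}
where the expectation is over the i.i.d.\ law of $Z$. Finally, \cite[Thm.~23]{BGP} states that $N$ Bernoulli$(x)$ variables that are $2s$-wise independent all vanish with probability at most $(1-x)^N/\Pr(\Bin(N,x)\le s)$. Hence,
\begin{equation}\label{eq:BGP}
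L\le\frac1{F(x)},\qquad F(x)=\Pr(\Bin(N,x)\le s),\qquad s=\lfloor K/2\rfloor .
\end{equation}

\subsection{A Lower Bound}
All but one of our examples come from the next lemma. Let $d=n-2-k\ge1$, and let $\mathcal N$ be the set of triples of nonnegative integers with sum $n-2$. Given a probability vector $\pi$ with three positive entries, call a function $h$ on $\mathcal N$ \emph{$\pi$-null} if
\begin{equation}\label{eq:null}
\E[h(\bb+\mathbf Y)]=0,\qquad \mathbf Y\sim{\rm Multinomial}(d,\pi),
\end{equation}
for every triple $\bb$ of nonnegative integers with sum $k$.

\begin{lem}\label{lem:construction}
For each $\pi$, let $h_\pi$ be a real $\pi$-null function that depends measurably on $\pi$. Suppose that $\sum_{\bn\in\mathcal N}\sup_\pi|h_\pi(\bn)|\le B$, where $0<B<\infty$. Then, with $\Pi=\pi(U_{(r)},U_{(m)})$,
\begin{equation}
\Imax_{n,k}(r,m)\ge I_n(r,m)+\frac{\E[h_\Pi(\bn_{r,m})^2]}{2B^2}.
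\end{equation}
\end{lem}

\begin{IEEEproof}
For $M\in\mathbb N$, let $\chi(x)=(-1)^{\lfloor Mx\rfloor}$, and define on $[0,1]^n$ the function
\begin{equation}\label{eq:density}
f_M(x_1,\dots,x_n)=1+\frac1B\sum_{s<t}\chi(x_{(s)})\,\chi(x_{(t)})\,h_{\pi(x_{(s)},x_{(t)})}(\bn_{s,t}).
\end{equation}
It is nonnegative because the triples $\bn_{s,t}$ are distinct. Re-index the sum by the ordered pairs $(i,i')$ of distinct coordinates. The term $(i,i')$ equals $1\{x_i<x_{i'}\}\chi(x_i)\chi(x_{i'})h_{\pi(x_i,x_{i'})}(\bn)$, where $\bn$ counts the other coordinates in the three cells. Among any $n-k$ coordinates there are $d$ that differ from $i$ and $i'$, and by~\eqref{eq:null} the integral of the term over these $d$ is zero. Thus $f_M$ is the density of a law $P_M\in\cP_{n,k}$.

Now fix $n$ and let $M\to\infty$. The integral of an integrable function against a nonempty product $\prod_i\chi(x_i)$ over distinct coordinates tends to zero. (This is clear for indicators of boxes, whose span is dense in $L^1$.) Multiply~\eqref{eq:density} by a bounded function of $(x_{(r)},x_{(m)})$ and by one of $1$, $\chi(x_{(r)})$, $\chi(x_{(m)})$, $\chi(x_{(r)})\chi(x_{(m)})$, and integrate over $x_1<\dots<x_n$. Only the terms in which all factors $\chi$ cancel survive in the limit. Therefore, under $P_M$, the vector $(X_{(r)},\chi(X_{(r)}),X_{(m)},\chi(X_{(m)}))$ converges in distribution to $(U_{(r)},\sigma,U_{(m)},\sigma')$, where the signs $(\sigma,\sigma')$ have conditional probabilities
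\[
\tfrac14(1+\sigma\sigma'\gamma),\qquad \gamma=h_\Pi(\bn_{r,m})/B .
\]
Each sign alone is uniform and independent of $(U_{(r)},U_{(m)})$. The KL divergence is jointly lower semicontinuous under weak convergence~\cite{Posner}, so
\begin{align*}
\liminf_{M\to\infty}I_{P_M}&\ge I(U_{(r)},\sigma;U_{(m)},\sigma')\\
&=I_n+\tfrac12\E\big[(1+\gamma)\log(1+\gamma)+(1-\gamma)\log(1-\gamma)\big]\ \ge\ I_n+\tfrac12\E[\gamma^2].
\end{align*}
\end{IEEEproof}

\begin{remark}
As $M\to\infty$, the law $P_M$ converges weakly to the i.i.d.\ law. The extra dependence is carried by low-order digits of the order statistics, and their covariance can be kept arbitrarily close to its i.i.d.\ value. This widens the contrast between covariance and mutual information observed in~\cite{DCR}.
\end{remark}

\section{The Case of Quantiles}
\label{sec:quantiles}
\subsection{A Sharp Threshold}
We begin with Cases~4 and~5. The threshold depends only on the limiting length of the largest cell. The proof is in Appendix~\ref{app:quantiles}.

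\begin{theorem}\label{thm:quantiles}
Suppose that $r/n\to\alpha$, $m/n\to\beta$ and $k/n\to\kappa$, where $0<\alpha<\beta\le1$. Let $p=\max\{\alpha,\beta-\alpha,1-\beta\}$ and
\begin{equation}\label{eq:kappa}
\kappa^*=\begin{cases}1,&p\le1/2,\\(1-p)(1+2p),&p>1/2.\end{cases}
\end{equation}
\begin{enumerate}
\item (Above the Threshold). If $\kappa>\kappa^*$, then $\Delta_{n,k}(r,m)\le e^{-cn}$ for all large $n$.
\item (Below the Threshold). If $\kappa<\kappa^*$, then
\begin{equation}
\liminf_{n\to\infty}\big(\Imax_{n,k}(r,m)-I_n(r,m)\big)>0 .
\end{equation}
\end{enumerate}
In particular, $\kappa^*=5/8$ for the first or third quartile versus the maximum, while $\kappa^*=1$ for the median versus the maximum and for the first versus the third quartile.
\end{theorem}

\begin{remark}
In Case~5, the rate $1/n$ and its constant hold for every sample when $\kappa>\kappa^*$, whereas decoupling itself can fail when $\kappa<\kappa^*$. For $p>1/2$, the threshold can be read as $\kappa^*=(1-p)+2p(1-p)$. The first term pays for conditioning on the points outside the largest cell. The second is the requirement $K>2Nx$ under which~\eqref{eq:BGP} is close to one. The second part of the theorem shows that no saving is possible, even though only two of the conditioned points are observed.
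\end{remark}

\subsection{Median vs.\ Max}
When $\kappa^*=1$, Theorem~\ref{thm:quantiles} says nothing about $k=n-o(n)$. For the median and the maximum, where $I_n\sim\frac1{2n}$, the next result shows that the rate $1/n$ is not guaranteed by any $k<n$ (see Appendix~\ref{app:median} for the proof).

\begin{theorem}\label{thm:median}
There are absolute constants $c,C>0$ such that, for all large $n$,
\begin{equation}
\frac{c}{\sqrt n}\le\Imax_{n,n-1}(\lfloor n/2\rfloor,n)\le\frac{C}{\sqrt n}.
\end{equation}
\end{theorem}

\section{The Case of Extreme Order Statistics}
\label{sec:extremes}
In Cases~1--3, all but a fixed number of points lie in one cell. The worst case is then governed by the constant
\begin{equation}
a=\log\frac{1+\sqrt{17}}{4}\approx0.2475,\qquad\text{which satisfies }\sinh a=\tfrac14 .
\end{equation}
The bound~\eqref{eq:BGP} is one-sided and is too weak to yield this constant. We supplement it with the following estimate, proved in Appendix~\ref{app:void}.

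\begin{lem}\label{lem:void}
Let $2\le K\le N$, and let $S$ be a sum of $N$ Bernoulli$(x)$ variables that are $K$-wise independent. If $\lambda=Nx/(1-x)$ lies in $(0,K/2]$, then, for an absolute constant $C$,
\begin{equation}
\left|\frac{\Pr(S=0)}{(1-x)^N}-1\right|\le K^Ce^{-aK+\lambda/2}.
\end{equation}
\end{lem}

In Appendix~\ref{app:extremes} we integrate this estimate and match it with a construction, which gives the next proposition.

\begin{prop}\label{prop:extremes}
Fix $j\ge2$, and suppose that the largest entry of $\bn_{r,m}$ is $n-j$. There is a constant $C=C(j)$ such that, for $C\le k\le n^{1/3}$,
\begin{equation}
\sup_{P\in\cP_{n,k}}D_P\le k^Ce^{-2ak}\qquad\text{and}\qquad\Imax_{n,k}-I_n\ge k^{-C}e^{-2ak}.
\end{equation}
\end{prop}

\begin{theorem}\label{thm:extremes}
The following statements hold.
\begin{enumerate}
\item ($r^{th}$ vs.\ Max). Fix $r\ge1$. There is a constant $C=C(r)$ such that, for $C\le k\le n^{1/3}$,
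\begin{equation}\label{eq:minmax}
k^{-C}e^{-2ak}\le\Imax_{n,k}(r,n)-I_n(r,n)\le\Delta_{n,k}(r,n)\le k^C\Big(e^{-2ak}+\frac{e^{-ak}}{n}\Big).
\end{equation}
Consequently, if $\liminf k/\log n>1/a\approx4.04$, then $n^2I_P(r,n)\to r/2$ uniformly over $P\in\cP_{n,k}$. If instead $k/\log n\to b$ with $0<b<1/a$, then
\begin{equation}\label{eq:slow}
\Imax_{n,k}(r,n)=n^{-2ab+o(1)} .
\end{equation}
\item (Two Ranks at the Same End). Fix either $(r,m)$ or $(n-r,n-m)$. Then $\Delta_{n,k}(r,m)\to0$ as $n\to\infty$ if and only if $k\to\infty$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For the first part, apply Proposition~\ref{prop:extremes} with $j=r+1$, and Lemma~\ref{lem:stability} with $t=1$ and $V_1=O(n^{-2})$. This gives~\eqref{eq:minmax}. Recall that $n^2I_n(r,n)\to r/2$ by~\cite[Thm.~3]{DCR}. If $\liminf k/\log n>b>1/a$, then by monotonicity we may lower $k$ to $\lceil b\log n\rceil$, and~\eqref{eq:minmax} yields $\Delta_{n,k}=o(n^{-2})$. If $k/\log n\to b<1/a$, then $e^{-2ak}$ dominates both $e^{-ak}/n$ and $I_n$, and~\eqref{eq:slow} follows.

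For the second part, the reflection $x\mapsto1-x$ lets us assume that $(r,m)$ is fixed, so that $j=m$. If $k\to\infty$, replace $k$ by $\min\{k,\lfloor n^{1/3}\rfloor\}$ and apply Proposition~\ref{prop:extremes} and Lemma~\ref{lem:stability} with $t=1/4$. If $k\le k_1$ along a subsequence, where we may take $k_1\ge C$, then $\Delta_{n,k}\ge k_1^{-C}e^{-2ak_1}$ for all large $n$ in that subsequence.
\end{IEEEproof}

\begin{remark}
Theorems~\ref{thm:quantiles} and~\ref{thm:extremes} locate the linear and logarithmic thresholds up to a factor $1+o(1)$. We do not determine the lower-order terms of these thresholds, or the size of the excess in the second part of Theorem~\ref{thm:quantiles}.
\end{remark}

\appendices

\section{Proof of Lemma~\ref{lem:stability}}
\label{app:stability}
We may assume that $0<D_P<\infty$. Write $\E_P\ell$ for the mean of $\ell(X_{(r)},X_{(m)})$, and let $\E$ refer to the i.i.d.\ sample. For $|s|\le1$ and real $y$, the power series of the exponential gives
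\[
e^{sy}\le1+sy+s^2(e^{|y|}-1-|y|)\le1+sy+s^2(e^y+e^{-y}-2).
\]
Since $\E[\ell]=I_n$ and $\E[e^{-t\ell}]\le(\E[e^{-\ell}])^t\le1$, it follows that $\log\E[e^{st\ell}]\le stI_n+s^2V_t$. By the Donsker-Varadhan inequality, $\ell$ is integrable under $P$ and
\[
st\,(\E_P\ell-I_n)\le D_P+s^2V_t .
\]
Taking $s=\pm\min\{1,\sqrt{D_P/V_t}\}$ gives $t|\E_P\ell-I_n|\le2D_P+2\sqrt{D_PV_t}$. Next,
\[
I_P-\E_P\ell=D_P-D_{\rm KL}(P_{X_{(r)}}\|P_{U_{(r)}})-D_{\rm KL}(P_{X_{(m)}}\|P_{U_{(m)}}),
\]
and by data processing the right side lies in $[-D_P,D_P]$. This proves~\eqref{eq:stability}.

To bound $V_1$, we use the polynomial eigenfunctions known from the study of maximal correlation~\cite{Terrell,PX}. The ratio $B_1=U_{(r)}/U_{(m)}\sim\Be(r,m-r)$ is independent of $U_{(m)}$, and $B_2=(1-U_{(m)})/(1-U_{(r)})\sim\Be(n+1-m,m-r)$ is independent of $U_{(r)}$. Let $\mathcal Af=\E[f(U_{(r)})\mid U_{(m)}]$. The self-adjoint operator $\mathcal A^*\mathcal A$ on $L^2(q_r)$ preserves the degree $i$ of a polynomial and multiplies its leading coefficient by $\E[B_1^i]\E[B_2^i]$. The orthogonal polynomials of $q_r$ are therefore an eigenbasis with these eigenvalues. Since $\E[e^\ell]$ is the squared Hilbert-Schmidt norm of $\mathcal A$,
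\[
V_1=\sum_{i\ge1}\E[B_1^i]\,\E[B_2^i]\le\E[B_1]\,\E\Big[\frac{B_2}{1-B_2}\Big]=\frac rm\cdot\frac{n+1-m}{m-r-1}.
\]

Finally, let $r$ and $m$ be fixed. The density of $B_1$ is at most $m$, so $e^{\ell(u,v)}\le m/(v\,q_r(u))$. By the Cauchy-Schwarz inequality,
\[
(1+V_{1/4})^2\le\E\big[(m/U_{(m)})^{1/2}\big]\int_0^1\sqrt{q_r(u)}\dd u .
\]
The first factor is $O(\sqrt n)$ because $\E[1/U_{(m)}]=n/(m-1)$. The square of the second is at most $\E[(1+nU_{(r)})^2]\int_0^1(1+nu)^{-2}\dd u=O(1/n)$. Hence $V_{1/4}=O(1)$.

\section{Proof of Theorem~\ref{thm:quantiles}}
\label{app:quantiles}
\subsection{Above the Threshold}
Here $p>1/2$, since $\kappa^*<\kappa\le1$. Lemma~\ref{lem:stability} gives $V_1=O(1)$, so it suffices to show that $D_P\le e^{-cn}$ uniformly in $P$. In the notation of~\eqref{eq:w}--\eqref{eq:BGP},
\[
\frac Nn\to p,\qquad\frac jn\to1-p,\qquad\frac sn\to\frac{\kappa-(1-p)}{2}>p(1-p),
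\]
and
\begin{equation}\label{eq:Dint}
D_P\le\int_0^1\frac{w(x)}{F(x)}\log\frac1{F(x)}\dd x .
\end{equation}
Put $x_1=s/N$, and fix $x_0$ with $1-p<x_0<\lim x_1$. On $(0,x_0]$, Hoeffding's inequality gives $F\ge1-e^{-cn}$, so this range contributes $O(e^{-cn})$ to~\eqref{eq:Dint}.

On $[x_0,1)$, Hoeffding's inequality gives $w(x)=n\Pr(\Bin(n-1,x)=j-1)\le ne^{-cn}$. Let $b(x)=\Pr(\Bin(N,x)=s)\le F(x)$. Since $s$ is the mode of $\Bin(N,x_1)$, for $x\le x_1$ we have $F(x)\ge F(x_1)\ge b(x_1)\ge1/(N+1)$. For $x\ge x_1$ and large $n$,
\[
\frac{\mathrm d}{\mathrm dx}\log\frac{w(x)}{b(x)}=\frac{(j-1)(1-x)-s}{x(1-x)}<0,
\]
because $1-x<p$ and $(j-1)p<s$. So on $[x_1,1)$ we have $w/F\le w/b\le w(x_1)/b(x_1)$. Altogether, $w/F\le n(N+1)e^{-cn}$ on $[x_0,1)$. Finally, $F(x)\ge(1-x)^N$ gives $\int_0^1\log(1/F)\dd x\le N$. The contribution of $[x_0,1)$ to~\eqref{eq:Dint} is thus exponentially small as well.

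\subsection{Below the Threshold}
Choose $\delta$ with $1-\kappa^*<\delta<1-\kappa$, and put $d=\lceil\delta n\rceil$. By monotonicity, we may raise $k$ to $n-2-d$. We will build $\pi$-null functions that are close to one at $\bn_{r,m}$ and have bounded $\ell^1$ norm, and then apply Lemma~\ref{lem:construction}.

\emph{Step 1: Reduction to one variable.} Let $\pi^*=\pi(\alpha,\beta)$ and $\bn^*=\bn_{r,m}$. Label the cells $0,1,2$ so that $\pi_0^*=p$; then $n_0^*/n\to p$. Let $\mathsf T$ be the shift, $\mathsf TH(t)=H(t+1)$. For real $\theta$ and $h(\bn)=e^{\ii\theta n_2}H(n_0)$, the multinomial theorem gives
\begin{equation}\label{eq:shift}
\E[h(\bb+\mathbf Y)]=e^{\ii\theta b_2}\,\pi_0^d\,(\mathsf T+\rho)^dH(b_0),\qquad
\rho=\rho(\pi,\theta)=\frac{\pi_1+\pi_2e^{\ii\theta}}{\pi_0}.
\end{equation}
Hence $h$ is $\pi$-null whenever $(\mathsf T+\rho)^dH=0$ on the nonnegative integers.

As $\theta$ varies, $|\pi_1^*+\pi_2^*e^{\ii\theta}|$ takes every value in $[\,|\pi_1^*-\pi_2^*|,\,1-p\,]$, and this interval contains $\min\{p,1-p\}$. We can therefore fix $\theta_0$ such that $\rho_0=\rho(\pi^*,\theta_0)$ has modulus $\min\{1,(1-p)/p\}>0$. Fix $\omega_0$ with $e^{\ii\omega_0}=-\rho_0/|\rho_0|$. For a small constant $\eta>0$, chosen in Step~2, we consider only
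\begin{equation}\label{eq:nbhd}
\|\pi-\pi^*\|_\infty\le\eta,\qquad|\theta-\theta_0|\le\eta,
\end{equation}
so that $\rho=\rho_0+O(\eta)$. Let $\varphi$ be an infinitely differentiable probability density supported in $(-\eta,\eta)$. Its transform $\hat\varphi(t)=\int\varphi(y)e^{\ii ty}\dd y$ is absolutely summable over the integers. Define
\begin{equation}\label{eq:G}
G(t)=\int\varphi(\omega-\omega_0)\,e^{\ii\omega(t-n_0^*)}\dd\omega ,
\end{equation}
and note that $|G(t)|=|\hat\varphi(t-n_0^*)|$ and $G(n_0^*)=1$.

\emph{Step 2: Exact solutions close to $G$.} We claim that, if $\eta$ is small enough, there are sequences $H_\rho$, depending continuously on $\rho$, such that
\begin{equation}\label{eq:claim}
(\mathsf T+\rho)^dH_\rho(t)=0\ \text{ for }t\ge0,\qquad\max_{0\le t\le n}|H_\rho(t)-G(t)|=O(n^{-3}),
\end{equation}
uniformly under~\eqref{eq:nbhd}.

Suppose first that $p\le1/2$, so that $e^{\ii\omega_0}=-\rho_0$. For $|\omega-\omega_0|\le\eta$, write $e^{\ii\omega}=-\rho e^{\xi}$ with $|\xi|\le C_0\eta$, where $C_0$ does not depend on $\eta$. Define $H_\rho$ by replacing $e^{\ii\omega t}=(-\rho)^te^{\xi t}$ in~\eqref{eq:G} with
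\[
(-\rho)^t\sum_{l=0}^{d-1}\frac{(\xi t)^l}{l!}.
\]
The operator $\mathsf T+\rho$ maps $(-\rho)^tR(t)$ to $(-\rho)^{t+1}(R(t+1)-R(t))$, so its $d$th power annihilates this sequence. For $t\le n$, the replacement changes $e^{\ii\omega t}$ by at most
\[
e^{2|\xi|n}\frac{(|\xi|n)^d}{d!}\le e^{2C_0\eta n}\Big(\frac{eC_0\eta}{\delta}\Big)^d ,
\]
which is exponentially small in $n$ if $\eta$ is small. This proves~\eqref{eq:claim}.

Suppose now that $p>1/2$. For small $\eta$, the modulus $|\rho|$ stays below a constant less than one. With $z=e^{\ii\omega}$, the Blaschke factor $(z+\rho)/(1+\bar\rho z)$ has modulus one, and we write it as $e^{\ii\tau(\omega)}$. Then
\[
\tau'(\omega)=\frac{1-|\rho|^2}{|z+\rho|^2},
\]
which equals $\frac{1+|\rho_0|}{1-|\rho_0|}=\frac1{2p-1}$ at $(\rho_0,\omega_0)$. This is where the threshold enters: since $\delta>1-\kappa^*=p(2p-1)$, we can choose $\eta$ so that, for large $n$,
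\begin{equation}\label{eq:phase}
d\,\tau'(\omega)-n_0^*\ge cn\qquad\text{for }|\omega-\omega_0|\le\eta .
\end{equation}
On an interval $J$ of one period centered at $\omega_0$, take the Fourier expansion
\[
\varphi(\omega-\omega_0)\,e^{\ii(d\tau(\omega)-n_0^*\omega)}=\sum_{l\in\mathbb Z}f_l\,z^l .
\]
For $l\ge0$, the integral that defines $f_{-l}$ has the phase $d\tau(\omega)-n_0^*\omega+l\omega$. By~\eqref{eq:phase}, the derivative of this phase is at least $c(n+l)$ on the support of the integrand, and its higher derivatives are $O(n)$. Four integrations by parts give $f_{-l}=O((n+l)^{-4})$, so $\sum_{l\le0}|f_l|=O(n^{-3})$. Define
\[
H_\rho(t)=\int_Jz^t\Big(\frac{1+\bar\rho z}{z+\rho}\Big)^d\sum_{l\ge1}f_l\,z^l\dd\omega .
\]
Summing over all $l\in\mathbb Z$ instead would give exactly $G(t)$, so $|H_\rho(t)-G(t)|=O(n^{-3})$. Applying $(\mathsf T+\rho)^d$ multiplies the integrand by $(z+\rho)^d$. For $t\ge0$, the result contains only positive powers of $z$, and its integral is zero. This again proves~\eqref{eq:claim}.

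\emph{Step 3: Conclusion.} For $\|\pi-\pi^*\|_\infty\le\eta$, define
\[
h_\pi(\bn)={\rm Re}\int\varphi(\theta-\theta_0)\,e^{\ii\theta(n_2-n_2^*)}H_{\rho(\pi,\theta)}(n_0)\dd\theta ,
\]
and set $h_\pi=0$ for all other $\pi$. By~\eqref{eq:shift} and~\eqref{eq:claim}, $h_\pi$ is $\pi$-null and
\[
|h_\pi(\bn)|\le|\hat\varphi(n_0-n_0^*)|\,|\hat\varphi(n_2-n_2^*)|+O(n^{-3}).
\]
Since $|\mathcal N|\le n^2$, Lemma~\ref{lem:construction} applies with a constant $B$ that does not depend on $n$. Moreover, $h_\pi(\bn^*)=1+O(n^{-3})$ when $\|\pi-\pi^*\|_\infty\le\eta$, and $\Pi\to\pi^*$ in probability. We conclude that $\Imax_{n,k}-I_n\ge\frac1{2B^2}-o(1)$.

\section{Proof of Theorem~\ref{thm:median}}
\label{app:median}
Let $r=\lfloor n/2\rfloor$ and $m=n$, so that $q(u,v)=n(n-1)\binom{n-2}{r-1}u^{r-1}(v-u)^{n-r-1}$ for $u<v$.

\subsection{Lower Bound}
Let $W_1=[\frac12-\frac1n,\frac12)$ and $W_2=[1-\frac1n,1]$. Let $\chi(x)=(-1)^{\lfloor Mx\rfloor}$, with $M$ a multiple of $2n$. Define $\phi=1$ on $[0,\frac12-\frac1n)$, $\phi=-1$ on $[\frac12,1-\frac1n)$, and $\phi=\chi$ on $W_1\cup W_2$. Since $|\phi|=1$ and $\int_0^1\phi=0$, the function $1+\prod_{i=1}^n\phi(x_i)$ is the density of a law $P_M\in\cP_{n,n-1}$. With $\Phi(u)=\int_0^u\phi$, the joint density of $(X_{(r)},X_{(n)})$ is
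\[
q(u,v)\left[1+\phi(u)\phi(v)\Big(\frac{\Phi(u)}{u}\Big)^{r-1}\Big(\frac{\Phi(v)-\Phi(u)}{v-u}\Big)^{n-r-1}\right].
\]
Fix $n$ and let $M\to\infty$. Uniformly on $W_1\times W_2$, we have $\Phi(u)\to\frac12-\frac1n$ and $\Phi(v)\to0$. On this set both $u$ and $v-u$ lie in $[\frac12-\frac1n,\frac12+\frac1n]$. The bracket therefore equals $1+\chi(u)\chi(v)\gamma(u,v)+o(1)$, where $\gamma$ has constant sign and
\[
|\gamma|\ge\Big(\frac{n-2}{n+2}\Big)^{n-2}\ge e^{-4}.
\]
Let $\mathcal E$ be the event $(X_{(r)},X_{(n)})\in W_1\times W_2$. By Stirling's formula,
\[
\lim_{M\to\infty}P_M(\mathcal E)=\int_{W_1\times W_2}q\ \ge\ \frac{n(n-1)}{n^2}\binom{n-2}{r-1}\Big(\frac12-\frac1n\Big)^{n-2}\ge\frac{c}{\sqrt n}.
\]
Given $\mathcal E$, the signs $\chi(X_{(r)})$ and $\chi(X_{(n)})$ have means that tend to zero, and the mean of their product has a limit of modulus at least $e^{-4}$. Their mutual information given $\mathcal E$ thus has a limit of at least $e^{-8}/2$. By data processing and the chain rule,
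\begin{align*}
I_{P_M}&\ge I\big(\chi(X_{(r)});\chi(X_{(n)})\,\big|\,1\{X_{(r)}\in W_1\},1\{X_{(n)}\in W_2\}\big)\\
&\ge P_M(\mathcal E)\,I\big(\chi(X_{(r)});\chi(X_{(n)})\,\big|\,\mathcal E\big),
\end{align*}
and the lower bound follows.

\subsection{Upper Bound}
Since $I_n=O(1/n)$ by~\cite[Thm.~3]{DCR} and $V_1=O(1/n)$, Lemma~\ref{lem:stability} reduces the claim to $D_P=O(1/\sqrt n)$. Take $P$ exchangeable, condition on $(X_1,X_2)=(u,v)$ with $u<v$, and record the cell of each of the other $n-2$ variables. Write $\pi(u,v)=(\pi_1,\pi_2,\pi_3)$. A pattern of cells with counts $\bn$ has conditional probability $\pi_1^{n_1}\pi_2^{n_2}\pi_3^{n_3}(1+g(\bn))$, where $g\ge-1$ depends on $(u,v)$. The joint density of $(X_{(r)},X_{(n)})$ is $q\,(1+g^*)$ with $g^*=g(\bn_{r,n})$, so $D_P\le\int q\,(g^*)^2$.

For almost every $(u,v)$, the other variables are $(n-3)$-wise independent. Hence $\sum_{i=1}^3\pi_i\,g(\bb+\mathbf e_i)=0$ for every triple $\bb$ of nonnegative integers with sum $n-3$, where the $\mathbf e_i$ are the unit vectors. Let $i\in\{1,2\}$ be the longer of the first two cells, and put $\rho=(1-\pi_i)/\pi_i$. If $n_i\ge1$, then $g(\bn)$ is $-\rho$ times an average of values of $g$ at triples whose $i$th entry is $n_i-1$. The first two entries of $\bn_{r,n}$ are at least $r-1$. Iterating $t\le r-1$ times and using $g\ge-1$, we obtain
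\[
g^*\le\rho^t\ \text{ for odd }t,\qquad g^*\ge-\rho^t\ \text{ for even }t .
\]
Taking $t=1$ and using $\pi_i\ge v/2$ shows that $|g^*|\le2/v$ always. If $\pi_i\ge1/2$, then $\rho\le2(1-\pi_i)\le e^{-(2\pi_i-1)}$, and taking $t\in\{r-2,r-1\}$ gives $|g^*|\le e^{-(r-2)(2\pi_i-1)}$.

The beta variables $U_{(r)}$, $U_{(n)}-U_{(r)}$ and $U_{(r)}/U_{(n)}$ all have densities bounded by $C\sqrt n$. The region $\pi_i\ge1/2$ therefore contributes at most $C\sqrt n\int_0^\infty e^{-4(r-2)y}\dd y=O(1/\sqrt n)$ to $\int q\,(g^*)^2$. In the remaining region, $v-\frac12<u<\frac12$, which confines $u/v$ to an interval of length $(1-v)/v$. Since $U_{(r)}/U_{(n)}$ is independent of $U_{(n)}$, this region contributes at most
\[
C\sqrt n\;\E\big[(1-U_{(n)})/U_{(n)}^3\big]=O(1/\sqrt n).
\]

\section{Proof of Lemma~\ref{lem:void}}
\label{app:void}
We enclose the indicator of $\{S=0\}$ between two polynomials of degree at most $K$. Their roots come in pairs of consecutive integers, as in Pr\'ekopa's description of optimal Bonferroni-type bounds~\cite{Prekopa}. Placing the roots according to a density capped at one is an idea from the theory of discrete extremal polynomials~\cite{Rakhmanov}.

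\emph{Step 1: The polynomials.} Let $Y=K+2\lambda\cos\Theta$, where $\Theta$ is a uniform angle, and put $t_*=K-2\lambda\ge0$. The function $\Sigma(t)=\E[\min\{Y,t\}]$ has derivative $\Pr(Y>t)\in[0,1]$. It equals $t$ on $[0,t_*]$ and equals $K$ on $[2K,\infty)$. For $1\le l\le K-1$, let $z_l$ be the integer part of the solution of $\Sigma(t)=l$. Then $l\le z_l\le2K$, and $z_l=l$ if $l\le t_*$. With $l$ ranging over $\{1,\dots,K-1\}$, define
\[
R_+(y)=\prod_{l\text{ odd}}\Big(1-\frac y{z_l}\Big)\Big(1-\frac y{z_l+1}\Big),\qquad
R_-(y)=(1-y)\prod_{l\text{ even}}\Big(1-\frac y{z_l}\Big)\Big(1-\frac y{z_l+1}\Big).
\]
Both polynomials have degree at most $K$, equal one at $y=0$, and vanish at all integers in $[1,t_*]$. At positive integers, $R_-\le0\le R_+$. Thus $\E[R_-(S)]\le\Pr(S=0)\le\E[R_+(S)]$. By $K$-wise independence, these expectations may be computed as if $S\sim\Bin(N,x)$. Since $\binom Ny(\frac x{1-x})^y\le\lambda^y/y!$, we get
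\begin{equation}\label{eq:sandwich}
\left|\frac{\Pr(S=0)}{(1-x)^N}-1\right|\le\max_{R\in\{R_+,R_-\}}\ \sum_{y\in\mathbb Z,\ y>t_*}|R(y)|\frac{\lambda^y}{y!}.
\end{equation}

\emph{Step 2: The terms with $y>10K$.} The roots of $R$ lie in $[1,2K+1]$, and their product is at least $(\deg R)!$. Hence $|R(y)|\le y^{\deg R}/(\deg R)!\le e^y$, and the term is at most $(e^2\lambda/y)^y\le2^{-y}$. These terms sum to at most $2^{-10K}\le e^{-aK}$.

\emph{Step 3: The terms with $t_*<y\le10K$.} Let $\psi(t)=\log\max\{|y-t|,1\}-\log\max\{t,1\}$. Then $\log|R(y)|\le\sum_z\psi(z)$, where $z$ runs over the roots of $R$ with multiplicity. By construction, the number of roots in $[0,t]$ is $\Sigma(t)+O(1)$, uniformly in $t$. On $[0,2K+1]$, both $\sup|\psi|$ and the total variation of $\psi$ are $O(\log K)$. Integration by parts gives
\[
\log|R(y)|\le\int\psi\dd\Sigma+O(\log K)\le\E\int_0^Y\log\Big|1-\frac yt\Big|\dd t+O(\log K),
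\]
where removing the truncations in $\psi$ costs $O(1)$ because $\Sigma'\le1$. Now use
\[
\int_0^Y\log\Big|1-\frac yt\Big|\dd t=\int_0^y\log\frac{t}{|Y-t|}\dd t,\qquad
\log\frac{\lambda^y}{y!}\le\int_0^y\log\frac\lambda t\dd t,
\]
together with the following consequence of Jensen's formula:
\[
\E\log|Y-t|=\log\lambda+\arcosh\max\Big\{1,\frac{|K-t|}{2\lambda}\Big\}.
\]
These yield
\[
\log\Big(|R(y)|\frac{\lambda^y}{y!}\Big)\le-\int_0^y\arcosh\max\Big\{1,\frac{|K-t|}{2\lambda}\Big\}\dd t+O(\log K).
\]
Since $y>t_*$, the integral is at least
\[
\int_0^{t_*}\arcosh\frac{K-t}{2\lambda}\dd t=\int_0^\infty\max\{K-2\lambda\cosh b,\,0\}\dd b\ \ge\ aK-2\lambda\sinh a=aK-\frac\lambda2 .
\]
There are at most $10K$ such terms in~\eqref{eq:sandwich}, and the lemma follows.

\section{Proof of Proposition~\ref{prop:extremes}}
\label{app:extremes}
Throughout, $k$ is larger than a constant that depends on $j$. The assumption $k\le n^{1/3}$ gives $k^2/n\le1/k$.

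\subsection{Upper Bound}
Since $\E[L]=1$, \eqref{eq:L} gives $D_P\le\E[L\log L-L+1]$. Put $\lambda=Nx/(1-x)$. Then $x\le\lambda/N$ and $\mathrm dx\le\mathrm d\lambda/N$, so~\eqref{eq:w} gives
\[
w(x)\dd x\le C\lambda^{j-1}(1-x)^N\dd\lambda,\qquad(1-x)^N=(1+\lambda/N)^{-N}.
\]
If $\lambda\le K/2$, then $(1-x)^N\le Ce^{-\lambda}$, and Lemma~\ref{lem:void} gives
\[
L\log L-L+1\le(L-1)^2\le K^Ce^{-2aK+\lambda}.
\]
The factors $e^{\pm\lambda}$ cancel, so this range contributes at most $K^Ce^{-2aK}$.

If $\lambda>K/2$, we use~\eqref{eq:BGP}. Since $1\ge F\ge(1-x)^N\ge e^{-\lambda}$, we have $L\log L-L+1\le(1+\lambda)/F$. Keeping only the last term of $F$, and using $s^2\le N$, we also have
\[
\frac{(1-x)^N}{F(x)}\le\Big[\binom Ns\Big(\frac\lambda N\Big)^s\Big]^{-1}\le C\,s!\,\lambda^{-s}.
\]
This range contributes at most $C\,s!\int_s^\infty\lambda^{j-s}\dd\lambda\le K^Ce^{-K/2}$. Because $2a<1/2$ and $K=k-j$, the two contributions sum to at most $k^Ce^{-2ak}$.

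\subsection{Lower Bound}
Give the label $0$ to the fullest cell of $\bn_{r,m}$, and set
\[
d=n-2-k,\qquad\rho=\frac{1-\pi_0}{\pi_0},\qquad\mu=d\rho,\qquad\nu=k-j+3,\qquad\mu_0=\frac{\nu}{2\cosh a}.
\]
Let $h_\pi=0$ unless $\mu\in[\mu_0,\mu_0+1]$. In that range $\rho=O(k/n)$, and we define
\begin{equation}\label{eq:hext}
h_\pi(\bn)=[z^{-1}]\;z^{n_0}\Big(\frac{1+\rho z}{z+\rho}\Big)^d=[z^{-1}]\;z^{k-t}\,\Gamma(z),\qquad\Gamma(z)=\Big(\frac{1+\rho z}{1+\rho/z}\Big)^d .
\end{equation}
Here $t=n-2-n_0$, and $[z^{-1}]$ extracts a coefficient of the Laurent series in $|z|>\rho$. This function is real. Applying $(\mathsf T+\rho)^d$ in the variable $n_0$ gives $[z^{-1}]\,z^{n_0}(1+\rho z)^d=0$. Hence $h_\pi$ is $\pi$-null, by~\eqref{eq:shift} with $\theta=0$. Also,
\begin{equation}\label{eq:Gamma}
\Gamma(z)=e^{\mu(z-1/z)}\big(1+O(k^2/n)\big)\qquad\text{for }\tfrac12\le|z|\le2 .
\end{equation}
We have $|\Gamma|=1$ on the unit circle, so Cauchy's estimates on $|z|=1$ and $|z|=2$ give $|h_\pi(\bn)|\le\min\{1,e^{Ck}2^{-t}\}$. Each value of $t$ corresponds to $t+1$ triples. Lemma~\ref{lem:construction} thus applies with $B=O(k^2)$.

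At $\bn_{r,m}$ we have $t=j-2$, so $k-t=\nu-1$. On the circle $|z|=e^{-a}$, we have ${\rm Re}(z-1/z)\le2\sinh a=\frac12$. The Bessel functions satisfy $e^{\mu(z-1/z)}=\sum_{l\in\mathbb Z}J_l(2\mu)z^l$ and $J_{-\nu}=(-1)^\nu J_\nu$. Bounding the error in~\eqref{eq:Gamma} by Cauchy's estimate on this circle, we obtain
\begin{equation}\label{eq:bessel}
h_\pi(\bn_{r,m})=(-1)^\nu J_\nu(2\mu)+O\big(k^{-1}e^{-a\nu+\mu_0/2}\big).
\end{equation}
The function $J_\nu$ is increasing on $[0,\nu]$, and Debye's formula states that $J_\nu(\nu/\cosh a)$ is asymptotic to a positive constant times $\nu^{-1/2}e^{-\nu(a-\tanh a)}$ as $\nu\to\infty$ \cite[eqs.~(10.21.3) and~(10.19.3)]{DLMF}. Since $2\mu_0\le2\mu\le\nu$ and $\nu\tanh a=\mu_0/2$, the first term in~\eqref{eq:bessel} dominates, and
\[
h_\pi(\bn_{r,m})^2\ge c\,k^{-1}e^{-2a\nu+\mu_0}\qquad\text{for }\mu\in[\mu_0,\mu_0+1].
\]

It remains to bound the probability of this range of $\mu$ when $\pi=\Pi$. The variable $x=1-\Pi_0=\mu/(d+\mu)$ has the density~\eqref{eq:w}, and the range corresponds to an interval of values of $x$ of length at least $c/n$. On this interval, $x\ge1/n$ and $(1-x)^N\ge e^{-\mu N/d}\ge ce^{-\mu_0}$, so $w(x)\ge cne^{-\mu_0}$. The probability is therefore at least $ce^{-\mu_0}$. Lemma~\ref{lem:construction} now gives $\Imax_{n,k}-I_n\ge c\,k^{-5}e^{-2ak}$, as required.

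\begin{thebibliography}{99}
\bibitem{DCR} A.~Dytso, M.~Cardone, and C.~Rush, ``Measuring dependencies of order statistics: An information theoretic perspective,'' arXiv:2009.12337, 2020.
\bibitem{ESZ} N.~Ebrahimi, E.~S. Soofi, and H.~Zahedi, ``Information properties of order statistics and spacings,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~1, pp.~177--183, 2004.
\bibitem{Indyk} P.~Indyk, ``A small approximately min-wise independent family of hash functions,'' \emph{J. Algorithms}, vol.~38, no.~1, pp.~84--90, 2001.
\bibitem{PT} M.~P\u{a}tra\c{s}cu and M.~Thorup, ``On the $k$-independence required by linear probing and minwise independence,'' \emph{ACM Trans. Algorithms}, vol.~12, no.~1, art.~8, 2016.
\bibitem{CHLW} X.~Chen, S.~Huang, X.~Li, and H.~Wang, ``Bounded independence for $k$-min-wise hashing: Tight bounds and limitations of structured hashing,'' arXiv:2607.27157, 2026.
\bibitem{BGP} I.~Benjamini, O.~Gurel-Gurevich, and R.~Peled, ``On $k$-wise independent distributions and Boolean functions,'' arXiv:1201.3261, 2012.
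\bibitem{PYY} R.~Peled, A.~Yadin, and A.~Yehudayoff, ``The maximal probability that $k$-wise independent bits are all 1,'' \emph{Random Structures Algorithms}, vol.~38, no.~4, pp.~502--525, 2011.
\bibitem{BEKK} D.~Berend, P.~A. Ernst, A.~Kontorovich, and R.~Kumar, ``Exact expressions for the maximal probability that all $k$-wise independent bits are 1,'' arXiv:2407.18688, 2024.
\bibitem{Posner} E.~C. Posner, ``Random coding strategies for minimum entropy,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~4, pp.~388--391, 1975.
\bibitem{Terrell} G.~R. Terrell, ``A characterization of rectangular distributions,'' \emph{Ann. Probab.}, vol.~11, no.~3, pp.~823--826, 1983.
\bibitem{PX} N.~Papadatos and T.~Xifara, ``A simple method for obtaining the maximal correlation coefficient and related characterizations,'' \emph{J. Multivariate Anal.}, vol.~118, pp.~102--114, 2013.
\bibitem{Prekopa} A.~Pr\'ekopa, ``Boole-Bonferroni inequalities and linear programming,'' \emph{Oper. Res.}, vol.~36, no.~1, pp.~145--162, 1988.
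\bibitem{Rakhmanov} E.~A. Rakhmanov, ``Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable,'' \emph{Sb. Math.}, vol.~187, no.~8, pp.~1213--1228, 1996.
\bibitem{DLMF} F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert, and C.~W. Clark, Eds., \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.
\end{thebibliography}

\end{document}
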